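# The particle complexity of consensus-based min-max optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-population consensus method of Borghi, Huang and Qiu for sequential nonconvex-nonconcave min-max problems. Its convergence was proved in the mean-field limit, for best responses with a small Lipschitz constant. We prove convergence of the implementable scheme, with finitely many particles, a fixed time step and an arbitrary Lipschitz constant. The mean-square error decays at the optimal exponential rate, and accuracy $\varepsilon$ is reached with a number of particles polynomial in $1/\varepsilon$. For nondegenerate problems we find the exact worst-case exponent of the number of particles needed to sustain this decay. The exponent is proportional to the smaller of the two players' dimensions.

## 1. Introduction

### 1.1. Motivation

In robust design and adversarial training, a decision $x$ is judged against an opponent who observes it before replying with $y$. This leads to the problem
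$$\min_{x\in\mathbb R^{d_1}}\ \max_{y\in\mathbb R^{d_2}}\mathcal E(x,y).$$
Without convexity and concavity the order of play matters, and saddle points may not exist. Solutions are therefore defined through the envelope $\overline{\mathcal E}(x)=\max_y\mathcal E(x,y)$.

**Definition 1.1.** A pair $(x^*,y^*)$ is a global min-max solution if $x^*$ minimizes $\overline{\mathcal E}$ and $y^*$ maximizes $\mathcal E(x^*,\cdot)$.

A particle method estimates $\overline{\mathcal E}(x)$ from the replies present in its $y$-population. As that population contracts, it loses the replies to distant values of $x$, and a poor decision may then look optimal. We ask how many particles prevent this until a prescribed accuracy is reached.

### 1.2. Literature review

Consensus-based optimization (CBO) originates in [5, 17]. Fornasier, Klock and Riedl [7] proved global mean-field convergence from a quantitative Laplace principle and a lower bound on the mass near the minimizer. Variants for saddle points and bi-level problems appear in [6, 11, 12].

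The method considered here is due to Borghi, Huang and Qiu [4]. Their main theorem concerns the mean-field equation with drift $\lambda$ and noise $\sigma$. It shows that the mean-square error decays at rate $(2\lambda-\sigma^2)/2$ until it reaches $\varepsilon$, provided the Lipschitz constant of the best response satisfies
$$\bar c_1\le\frac14\min\Big\{\frac{2\lambda-\sigma^2}{16(\lambda+\sigma^2)},\sqrt{\frac{2\lambda-\sigma^2}{16\sigma^2}}\Big\}.\tag{1.1}$$
The proof takes the inner inverse temperature $\beta$ at least exponentially large in the outer one, $\alpha$.

Huang and Warnett [13] later proved a quantitative mean-field limit for this model. Their constants contain factors exponential in the inverse temperatures, so combining [4] and [13] gives no polynomial bound on the number of particles. The uniform-in-time estimate of [1] concerns the saddle point dynamics of [12] and requires $\lambda/\sigma^2$ to be exponentially large in $\alpha,\beta$. For minimization, time-discrete schemes are analyzed in [2, 3, 9, 10].

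We borrow the Laplace estimate from [7] and the representation of the iterates by products of random multipliers from [9, 10]. We discard an unlikely event in a mean-square estimate as in [3, 8]. The loss of past progress is known in coevolution as forgetting. See [14, 15] for runtime analyses on discrete spaces, where counting subpopulations generation by generation is a standard technique.

### 1.3. Contribution

Theorem 3.6 proves convergence of the Euler–Maruyama scheme implemented in [4]. It covers every objective admitted there and needs neither (1.1) nor boundedness of $\mathcal E$. The number of particles $N$ and the parameters $\alpha,\beta$ only have to exceed explicit powers of $1/\varepsilon$, with no relation imposed between the three. The decay rate is optimal, and for small steps it tends to twice the rate in [4].

For nondegenerate problems the required number of particles is
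$$N=\varepsilon^{-\min(d_1,d_2)\,I/\kappa-o(1)},\qquad\text{where}\quad \frac I\kappa\longrightarrow\frac{(2\lambda+\sigma^2)^2}{8\sigma^2(2\lambda-\sigma^2)}\quad\text{as }\Delta t\to0 .$$
The constants $I,\kappa$ are defined in (2.5). Theorem 4.1 shows that this exponent cannot be lowered, even under (1.1): on an explicit problem, the error climbs back to $N^{-o(1)}$ at the time when our guarantee expires. As a by-product, Proposition 3.7 removes (1.1) and doubles the rate for the mean-field equation itself.

Section 2 describes the dynamics, Section 3 contains the convergence analysis, and Section 4 treats the test problem. Two technical proofs are given in the Appendix.

## 2. The particle dynamics

We write $|\cdot|$ for the maximum norm, $B(z,r)$ for its closed balls, and $\|\cdot\|$ for the Euclidean norm. Set $d_*=d_1\wedge d_2$ and $d=d_1\vee d_2$. Probability measures $\rho^X,\rho^Y$ define the consensus points
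$$b(x)=\frac{\int y\,e^{\beta\mathcal E(x,y)}\rho^Y(dy)}{\int e^{\beta\mathcal E(x,y)}\rho^Y(dy)},\qquad m=\frac{\int x\,e^{-\alpha\mathcal E(x,b(x))}\rho^X(dx)}{\int e^{-\alpha\mathcal E(x,b(x))}\rho^X(dx)}.\tag{2.1}$$
The algorithm starts from $N\ge2$ independent pairs $(X_0^i,Y_0^i)$ with law $f_0$, which has finite fourth moment. Let $b_k,m_k$ be given by (2.1) for the empirical measures $\rho_k^X,\rho_k^Y$ at step $k$. The update is
$$\begin{aligned}X^i_{k+1}&=X^i_k-\lambda\Delta t\,(X^i_k-m_k)+\sigma\sqrt{\Delta t}\,\operatorname{diag}(X^i_k-m_k)B_k^{X,i},\\ Y^i_{k+1}&=Y^i_k-\lambda\Delta t\,(Y^i_k-b_k(X_k^i))+\sigma\sqrt{\Delta t}\,\operatorname{diag}(Y^i_k-b_k(X^i_k))B_k^{Y,i},\end{aligned}\tag{2.2}$$
with independent standard Gaussian vectors $B_k^{X,i},B_k^{Y,i}$. We fix $\lambda,\sigma,\Delta t>0$ with
$$2\lambda>\sigma^2+\lambda^2\Delta t .$$
Let $\mathcal F_k$ be generated by the initial positions and the noise of steps $0,\dots,k-1$. The error is
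$$\mathcal V(k)=\mathbb EV_k,\qquad V_k=\frac1N\sum_i\big(\|X_k^i-x^*\|^2+\|Y_k^i-y^*\|^2\big).$$

Every scalar coordinate of every particle obeys
$$z_{n+1}=A_nz_n+(1-A_n)u_n.\tag{2.3}$$
Here the *centre* $u_n$ is a coordinate of $m_n$ or $b_n(X_n^i)$, and the *multipliers* $A_n$ are independent copies of $A\sim\mathcal N(1-\lambda\Delta t,\sigma^2\Delta t)$. With $\Pi_k=A_0\cdots A_{k-1}$,
$$z_k=\Pi_k\Big(z_0+\sum_{n<k}\big(\Pi_{n+1}^{-1}-\Pi_n^{-1}\big)u_n\Big).\tag{2.4}$$
The *data* of a pair are its initial position and its multipliers. The data of different pairs are i.i.d.

The function $\Lambda(s)=\log\mathbb E|A|^s$ is smooth and strictly convex on $(-1,\infty)$. It satisfies $\Lambda(0)=0$ and $\Lambda(2)<0$, and it tends to $\infty$ as $s\to\infty$. Let $s_*>0$ be its minimizer, and put
$$\kappa=-\Lambda(2),\qquad\gamma=-\Lambda'(0),\qquad I=-\Lambda(s_*),\qquad\theta=e^{-\gamma}.\tag{2.5}$$
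Thus $\mathbb E\Pi_k^2=e^{-\kappa k}$, the typical size of $|\Pi_k|$ is $\theta^k$, and $I$ is the large deviation cost per step of not contracting. Convexity gives $0<\kappa<2\gamma$ and $\kappa\le I\le s_*\gamma$.

As $\Delta t\to0$, $\Lambda(s)/\Delta t\to\frac{\sigma^2}2s(s-1)-\lambda s$. Hence $\kappa/\Delta t\to2\lambda-\sigma^2$ and $I/\Delta t\to(2\lambda+\sigma^2)^2/(8\sigma^2)$.

Constants $c,C>0$ may change from line to line. They never depend on $N$, $\alpha$, $\beta$ or the time indices. The first lemma holds for every objective.

**Lemma 2.1.** *Let $R_K=\max_{k\le K}\max_i|X_k^i|\vee|Y_k^i|$, and let $X_k^{\rm av}$ be the average of the $X_k^i$. Set*
$$U_k=\mathbb E\frac1N\sum_i\|X_k^i-X_k^{\rm av}\|^2,\qquad W_k=\mathbb E\frac1N\sum_i\|X_k^i-m_k\|^2 .$$
*Then $\mathbb ER_K^4\le N^2(CK)^{2K}$ for $K\ge1$. Moreover $W_k\le CU_{k+1}$, and*
$$\mathcal V(k)\ge\tfrac14e^{-\kappa(k-n)}U_n\qquad(n\le k\le N).\tag{2.6}$$

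*Proof.* Consensus points are convex combinations of particles. Hence $R_K\le R_0\prod_{n<K}(1+2A_n^*)$, where $A_n^*$ is the largest modulus of a multiplier at step $n$. The factors are independent, $\mathbb ER_0^4\le CN$, and $\mathbb E(1+2A_n^*)^4\le(C\log N)^2$. The first claim follows from $(\log N)^{2K}\le(2K)^{2K}N$.

Conditional independence of the updates gives
$$U_{k+1}=(1-\lambda\Delta t)^2U_k+(1-1/N)\,\sigma^2\Delta t\,W_k .$$
This proves the second claim. Since $W_k\ge U_k$, it also gives $U_{k+1}\ge(1-1/N)e^{-\kappa}U_k$. Now use $\mathcal V(k)\ge U_k$ and $(1-1/N)^N\ge1/4$. ∎

## 3. Global convergence with finitely many particles

**Assumption 1.** The function $\mathcal E$ is continuous, $\mathcal E(x,\cdot)$ has a maximizer $\bar y(x)$ for each $x$, and $\overline{\mathcal E}$ has a minimizer $x^*$. Put $y^*=\bar y(x^*)$ and
$$G(x)=\overline{\mathcal E}(x)-\overline{\mathcal E}(x^*),\qquad H(x,y)=\overline{\mathcal E}(x)-\mathcal E(x,y).$$
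There are $0<p\le q$ and $c_{\mathcal E}>0$ such that:

- (i) $\bar y$ is bounded and Lipschitz, with some constant $\bar c_1$.
- (ii) $G(x)\ge c_{\mathcal E}(|x-x^*|\wedge1)^q$ and $H(x,y)\ge c_{\mathcal E}(|y-\bar y(x)|\wedge1)^q$ for all $x,y$.
- (iii) For each $R\ge1$ there is $C_R$ with $G(x)\le C_R|x-x^*|^p$ and $H(x,y)\le C_R|y-\bar y(x)|^p$ whenever $|x-x^*|\le R$ and $|y-\bar y(x)|\le1$.
- (iv) $\sup\{H(x,y):x\in\mathbb R^{d_1},\ |y-\bar y(x)|\le t\}\to0$ as $t\to0$.

**Assumption 2.** The support of $f_0$ contains a neighbourhood of $(x^*,y^*)$, and the support of its $y$-marginal contains the range of $\bar y$.

*Remark 3.1.* Assumption 1 of [4] implies ours with $p=1$ and $q=\max\{1,1/\nu\}$, where $\nu$ is the growth exponent used there. If $\mathcal E\in C^2$ and (i) holds, Taylor's formula and the envelope theorem give (iii) with $p=2$. Smooth problems with quadratic growth therefore have $p=q=2$, which we call the nondegenerate case. Any Gaussian law with full support satisfies Assumption 2.

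We translate so that $(x^*,y^*)=(0,0)$ and write $\bar c_2=1+\sup|\bar y|$. With $\omega=q/p$, the particle exponent is
$$\Gamma=\begin{cases}d_*I,&p=q,\\ \max\{d_2I,\ d\gamma(\omega^2-1)\},&p<q.\end{cases}$$

For $r\in(0,1]$ let $\langle x\rangle_r=\max\{r,|x|\wedge1\}$. Given $\delta\in(0,1]$, put $r_k=\delta\theta^k/(k+1)^2$. We call step $k$ *accurate* if
$$|m_k|\le r_k\qquad\text{and}\qquad|b_k(x)-\bar y(x)|\le\langle x\rangle_{r_k}\quad\text{for all }x.$$
At such a step,
$$|b_k(x)|\le\min\{\bar c_2,\ r_k+(1+\bar c_1)|x|\}.\tag{3.1}$$
Let $\Omega_k$ be the event that steps $0,\dots,k-1$ are accurate. On this event the error decays.

**Lemma 3.1.** *We have $\mathbb E[V_k\mathbf 1_{\Omega_k}]\le C(k+1)^2e^{-\kappa k}$, with $C$ independent of $\delta$.*

*Proof.* Let $x_k,y_k$ be the $L^2$ norms of $\|X_k^i\|\mathbf 1_{\Omega_k}$ and $\|Y_k^i\|\mathbf 1_{\Omega_k}$. The event $\Omega_{k+1}\subset\Omega_k$ belongs to $\mathcal F_k$. By (2.3), (3.1) and Minkowski's inequality,
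$$x_{k+1}\le e^{-\kappa/2}x_k+C\theta^k,\qquad y_{k+1}\le e^{-\kappa/2}y_k+C(\theta^k+x_k).$$
Since $\theta<e^{-\kappa/2}$, we get $x_k\le Ce^{-\kappa k/2}$ and then $y_k\le C(k+1)e^{-\kappa k/2}$. ∎

Next we give conditions under which a step is accurate. Let $\rho$ be a probability measure and $F$ a function bounded below. Suppose that $F(z)\ge\Delta+\sup_SF$ whenever $|z-z_0|>t$. Splitting the numerator at $|z-z_0|=t$ gives the Laplace estimate of [7]:
$$\Big|\frac{\int ze^{-\beta F}d\rho}{\int e^{-\beta F}d\rho}-z_0\Big|\le t+\frac{e^{-\beta\Delta}}{\rho(S)}\int|z-z_0|\,d\rho .\tag{3.2}$$
In the next two propositions Assumption 1 holds, $M\ge2$, and $\rho^X,\rho^Y$ have first absolute moments at most $M$.

**Proposition 3.2.** *There is $C$, and for each $R\ge1$ there is $c_R\in(0,1]$, with the following property. If $|x|\le R$, $t\in(0,1]$,*
$$\rho^Y\big(B(\bar y(x),c_Rt^\omega)\big)\ge1/M\qquad\text{and}\qquad\beta\ge Ct^{-q}\log(M/t),$$
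*then $|b(x)-\bar y(x)|\le t$.*

*Proof.* Put $\Delta=\frac12c_{\mathcal E}(t/2)^q$. By (ii), $H(x,\cdot)\ge2\Delta$ outside $B(\bar y(x),t/2)$. By (iii), $H(x,\cdot)\le C_Rc_R^pt^q\le\Delta$ on $B(\bar y(x),c_Rt^\omega)$ if $c_R$ is small. So (3.2) bounds the error by $t/2+e^{-\beta\Delta}M(M+\bar c_2)$, which is at most $t$ for large $C$. ∎

The outer estimate uses the fact that a distant $x$ can be rejected with a crude reply.

**Proposition 3.3.** *There are $c_*\in(0,1]$ and $C$ with the following property. Let $r\in(0,1]$ and $\alpha\wedge\beta\ge Cr^{-q\omega}\log(M/r)$. If*
$$\rho^X\big(B(0,c_*r^{\omega^2})\big)\ge1/M\qquad\text{and}\qquad\rho^Y\big(B(\bar y(x),c_*\langle x\rangle_r^{\omega^2})\big)\ge1/M\quad\text{for all }x,$$
*then $|m|\le r$ and $|b(x)-\bar y(x)|\le\langle x\rangle_r$ for all $x$.*

*Proof.* Put $c_0=2^{-q}c_{\mathcal E}/4$. By (iii) for $|x|\le1$ and (iv) for $|x|>1$, there is $a\in(0,1]$ such that
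$$|y-\bar y(x)|\le a\langle x\rangle_r^\omega\quad\Longrightarrow\quad H(x,y)\le c_0\langle x\rangle_r^q .$$
For small $c_*$ we have $|b(x)-\bar y(x)|\le a\langle x\rangle_r^\omega$. For $|x|\le1$ this is Proposition 3.2. For $|x|>1$ it follows from the same proof with $t=a$ and (iv) in place of (iii). This gives the claim on $b$.

The outer weights are proportional to $e^{-\alpha F}$, where $F(x)=G(x)-H(x,b(x))$. If $|x|>r/2$, then $\langle x\rangle_r\le2(|x|\wedge1)$, and so
$$F(x)\ge4c_0\langle x\rangle_r^q-c_0\langle x\rangle_r^q\ge3c_0r^q .$$
On $B(0,c_*r^{\omega^2})$ we have $F\le G\le c_0r^q$ if $c_*$ is small. By (3.2), $|m|\le r/2+M^2e^{-2\alpha c_0r^q}\le r$. ∎

It remains to keep particles in all these balls. For this we follow particles that contract at the typical speed until step $j$ and then stop contracting. Given $L\ge1$ and $\tau>0$, we call a sequence of multipliers

- *$(j,k)$-parked* if $L^{-1}\le|\Pi_n|\,\theta^{-(n\wedge j)}\le L$ for all $n\le k$;
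- *$k$-fast* if $L^{-1}\le|\Pi_n|\,\theta^{-n}e^{\tau n}\le L$ for all $n\le k$.

The next two results are proved in the Appendix.

**Lemma 3.4.** *For each $\eta>0$ there are $L,\tau,c$ such that, for all $0\le j\le k$,*
$$\mathbb P\big((j,k)\text{-parked}\big)\ge ce^{-I(k-j)-\eta k},\qquad\mathbb P(k\text{-fast})\ge ce^{-\eta k}.$$

**Proposition 3.5.** *Let Assumptions 1 and 2 hold, and let $\eta>0$ and $\delta\in(0,1]$. There is $K_0$ such that, if $K\ge K_0$ and*
$$N\ge e^{(\Gamma+\eta)K},\qquad\alpha\wedge\beta\ge e^{(q\omega\gamma+\eta)K},\tag{3.3}$$
*then $\mathbb P(\Omega_{K+1}^c)\le N^{-2}e^{-2K^2}$.*

We can now state the main result.

**Theorem 3.6.** *Let Assumptions 1 and 2 hold, and let $2\lambda>\sigma^2+\lambda^2\Delta t$. There is $C$, and for each $\eta>0$ there is $K_0$, such that for all $K\ge K_0$ and all $N,\alpha,\beta$ satisfying (3.3), the scheme (2.2) obeys*
$$\mathcal V(k)\le C(k+1)^2e^{-\kappa k}\qquad(0\le k\le K).\tag{3.4}$$
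*In particular, for each $\eta>0$ and all small $\varepsilon$, one has $\mathcal V(K)\le\varepsilon$ after $K=(1+o(1))\kappa^{-1}\log(1/\varepsilon)$ steps whenever*
$$N\ge\varepsilon^{-\Gamma/\kappa-\eta},\qquad\alpha\wedge\beta\ge\varepsilon^{-q\omega\gamma/\kappa-\eta}.$$

*Remark 3.2.* By (2.6), $\mathcal V(k)\ge ce^{-\kappa k}$ for $k\le N$, so the rate $\kappa$ is optimal for every objective. The small-step limit of $I/\kappa$ is least at $\sigma^2=2\lambda/3$, where it equals $1$. The constants $C$ and $K_0$ depend on $\mathcal E,f_0,\lambda,\sigma,\Delta t$ and the dimensions.

*Proof of Theorem 3.6.* Take $\delta=1$. By Lemma 2.1, Proposition 3.5 and the Cauchy–Schwarz inequality, for $k\le K$,
$$\mathbb E[V_k\mathbf 1_{\Omega_k^c}]\le C(\mathbb ER_K^4)^{1/2}\,\mathbb P(\Omega_{K+1}^c)^{1/2}\le C(CK)^Ke^{-K^2}.$$
This is at most $e^{-\kappa K}$ for large $K$, and Lemma 3.1 gives (3.4). For the last statement, take the least $K$ with $C(K+1)^2e^{-\kappa K}\le\varepsilon$ and use $\kappa\eta/2$ in place of $\eta$. ∎

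Proposition 3.3 also applies to the mean-field equation of [4],
$$\begin{aligned}d\overline X_t&=-\lambda(\overline X_t-m_t)\,dt+\sigma\operatorname{diag}(\overline X_t-m_t)\,dB_t^X,\\ d\overline Y_t&=-\lambda(\overline Y_t-b_t(\overline X_t))\,dt+\sigma\operatorname{diag}(\overline Y_t-b_t(\overline X_t))\,dB_t^Y,\end{aligned}$$
where $m_t,b_t$ are computed from the marginal laws and the initial law is $f_0$. As in [4], we consider continuous solutions with locally bounded fourth moments.

**Proposition 3.7.** *Let Assumptions 1 and 2 hold, and let $2\lambda>\sigma^2$. There is $C$, and for each $T$ there is $\alpha_0$, such that $\alpha\wedge\beta\ge\alpha_0$ implies*
$$\mathbb E\big[\|\overline X_t-x^*\|^2+\|\overline Y_t-y^*\|^2\big]\le C(1+t)^2e^{-(2\lambda-\sigma^2)t}\qquad(0\le t\le T).$$

*Proof.* We use the mollifier method of [7]. Let $r=e^{-\lambda T}$, $w=\frac12c_*r^{\omega^2}$ and $\varphi(s)=(1-s^2)_+^3$. Consider the functions $\phi(z)=\prod_l\varphi((z_l-z_l^\circ)/w)$. For $\overline X$ take $z^\circ=0$. For $\overline Y$ let $z^\circ$ run through a finite $w$-net of the range of $\bar y$, chosen inside that range. All these functions have positive initial expectation.

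For $v$ in a bounded set, $-\lambda v\varphi'+\frac{\sigma^2}2v^2\varphi''\ge-\vartheta\varphi$ for some $\vartheta$. For $s^2\le1/2$ this holds because $\varphi\ge1/8$. For $1/2<s^2<1$, minimize over $v$ and use $\varphi''\ge9(1-s^2)$.

By Itô's formula there is therefore $M$, depending on $T$ but not on $\alpha,\beta$, with the following property. As long as $t\le T$ and all centres have been bounded by $\bar c_2$, each $\mathbb E\phi$ is at least $2/M$ and the first moments are at most $M/2$. Conversely, while each $\mathbb E\phi\ge1/M$ and the first moments are at most $M$, Proposition 3.3 applies for large $\alpha\wedge\beta$ and bounds the centres by $\bar c_2$. By continuity, the conclusion of Proposition 3.3 holds throughout $[0,T]$.

The second moment $v_X$ of $\overline X$ then satisfies
$$v_X'\le-(2\lambda-\sigma^2)v_X+Cr\sqrt{v_X}+Cr^2 .$$
Since $r\le e^{-\lambda t}$, we get $v_X\le Ce^{-(2\lambda-\sigma^2)t}$. The second moment $v_Y$ satisfies the same differential inequality with $r+\sqrt{v_X}$ in place of $r$. Thus $g=e^{(2\lambda-\sigma^2)t}v_Y$ obeys $g'\le C(1+\sqrt g)$, and $g\le C(1+t)^2$. ∎

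## 4. A worst-case test problem

Fix $\zeta\in(0,1]$. Let $v\in\mathbb R^{d_2}$ have its first $d_*$ coordinates equal to $\zeta$ and the others equal to zero. Define $\chi(x)=\prod_{l\le d_*}\big((x_l-1)_+\wedge1\big)$ and
$$\mathcal E(x,y)=(\|x\|^2\wedge1)-\min\Big\{12\zeta^{-2}\|y-\chi(x)v\|^2,\ 2\chi(x)^2+(\|y\|^2\wedge1)\Big\}.\tag{4.1}$$
Here $\bar y=\chi v$ and $G(x)=\|x\|^2\wedge1$, and $H$ is the minimum in (4.1). The solution is $(0,0)$.

The objective is bounded and Lipschitz, and it satisfies Assumption 1 with $p=q=2$. For (ii), note that $|y-\bar y(x)|\le|y|+\chi(x)$. Since $\bar c_1\le d_*\zeta$, it also satisfies (1.1) when $\zeta$ is small. We will use two properties:
$$\chi(x)=0\ \Longrightarrow\ H(x,y)=\|y\|^2\wedge1\ \text{ for all }y,\ \text{ and so }\ b_k(x)=b_k(0);\tag{4.2}$$
$$\|y-\bar y(x)\|\ge\zeta/2\ \Longrightarrow\ H(x,y)=2\chi(x)^2+(\|y\|^2\wedge1).\tag{4.3}$$

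**Theorem 4.1.** *Consider (4.1) with standard Gaussian $f_0$, and put $k_N=\log N/(d_*I)$. For each $\xi>0$ there is $N_0$ such that, for $N\ge N_0$ and $\alpha\wedge\beta\ge e^{2\gamma k_N}$,*
$$\mathcal V(k)\ge N^{-\xi}e^{-\kappa(k-k_N)}\qquad\text{for }(1+\xi)k_N\le k\le N .$$

*Remark 4.1.* For the same parameters, (3.4) holds up to step $(1-\xi)k_N$. The progress made in mean square is therefore lost at step $(1+o(1))k_N$. In particular, let $\alpha,\beta$ satisfy (3.3) and let $N=\lceil e^{\Gamma'K}\rceil$ with $0<\Gamma'<d_*I$. Then
$$\mathcal V(K)\ge\exp\Big(-\kappa\Big(1-\frac{\Gamma'}{d_*I}+o(1)\Big)K\Big),$$
so $\Gamma=d_*I$ cannot be lowered in Theorem 3.6. This sharpness statement concerns the mean-square error and the stated range of $\alpha,\beta$. It does not exclude recovery after further iterations. We do not claim that $\Gamma$ is optimal when $p<q$.

*Proof of Theorem 4.1.* It suffices to prove the bound with $N^{-4\xi}$ in place of $N^{-\xi}$, for $\xi\le\kappa/(20d_*I)$. Let $\eta\in(0,\xi/2)$ be small in terms of $\xi$, let $N$ be large, and put
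$$K=\lfloor(1-\eta)k_N\rfloor,\qquad K'=\lceil(1+\eta)k_N\rceil .$$
Then $e^{-\kappa K}\le N^{-10\xi}$. Also $C^{K'+1-K}\le N^{O(\eta)}$ for every $C$ independent of $\eta$.

Take $L$ from Lemma 3.4 for this $\eta$, and set $h=1/(4L)$ and $\delta=h/(10L)$. Condition (3.3) holds at horizon $K$, with $\eta\min\{d_*I,2\gamma\}$ in place of $\eta$. Define $\bar u_n=r_n$ for $n<K$ and $\bar u_n=N^{-\xi}$ for $n\ge K$. Steps 1–4 prove that
$$\mathbb P\Big(\max_{K\le n\le K'}|m_n|>N^{-\xi}\Big)\ge N^{-\xi}.\tag{4.4}$$

**Step 1: control of the centres.** Let $\Omega^*$ be the event on which:

- $\Omega_{K+1}$ holds and $R_{K'}\le M:=e^{(\log N)^2}$;
- some pair $i$ has $|X_K^i|,|Y_K^i|\le e^{-\kappa K/4}$, and all its multipliers at steps $K,\dots,K'-1$ lie in $[0,1]$.

By (3.4) and Markov's inequality, at least $N/2$ pairs satisfy the position bound, except with probability $CK^2e^{-\kappa K/2}$. Given $\mathcal F_K$, each of them independently satisfies the multiplier condition with probability at least $N^{-1/2}$. With Proposition 3.5 and Lemma 2.1, this gives $\mathbb P(\Omega^*)\ge1-N^{-4\xi}$.

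Let $\Omega^{**}$ be the part of $\Omega^*$ on which the event in (4.4) fails. We claim that on $\Omega^{**}$, for all $n\le K'$,
$$|m_n|\le\bar u_n,\qquad|b_n(0)|\le\bar u_n,\qquad\sup_x|b_n(x)|\le3 .\tag{4.5}$$
Only the bounds on $b_n$ for $n\ge K$ need proof. The coordinates of the pair $i$ above move by convex combinations. Thus $|X_n^i|<1$, and by (4.2) the centre of $Y_n^i$ is $b_n(0)$.

Put $t_n=c_1^{K-n}e^{-\kappa K/4}$, where $c_1$ is the constant of Proposition 3.2 for $R=1$. A single particle has mass $1/N\ge1/M$, and $t_n^{-2}\le e^{\gamma K}$. So if $|Y_n^i|\le t_n$, that proposition gives $|b_n(0)|\le t_{n+1}$, and hence $|Y^i_{n+1}|\le t_{n+1}$. Since $t_{K'+1}\le N^{-\xi}$ for small $\eta$, the second bound in (4.5) follows.

By (4.3), $H(x,y)\ge H(x,Y_n^i)+1/2$ for all $x$ and all $|y|>2$. So (3.2) gives $|b_n(x)|\le2+NMe^{-\beta/2}\le3$.

**Step 2: exceptional pairs are rare.** For a scalar coordinate and a nonnegative sequence $u$, define
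$$\Phi_0(u)=|z_0|,\qquad\Phi_{n+1}(u)=|A_n|\Phi_n(u)+|1-A_n|u_n .$$
Then $|z_n|\le\Phi_n(u)$ whenever the centres are bounded in modulus by $u$. For deterministic $u$, expanding $\Phi_k$ into $k+1$ terms gives
$$\mathbb E\,\Phi_k(u)^{s_*}\le C(k+1)^{s_*}\Big(e^{-Ik}+\sum_{n<k}e^{-I(k-n)}u_n^{s_*}\Big).\tag{4.6}$$

Write $r=(r_n)$. For a given pair, let $J_n$ be the indicator that $\Phi_n(r)\ge1/2$ in each of its first $d_*$ $X$-coordinates. Call the pair *exceptional* if at least one of the following holds:

- (a) $J_{K'}=1$;
- (b) $\Phi_{K'}(r+3J)\ge\zeta/4$ in each of its first $d_*$ $Y$-coordinates;
- (c) $\prod_{K\le n<K'}(2+|A_n|)>N^{\xi/2}$ in some coordinate.

This property depends only on the data of the pair.

Since $r_n^{s_*}\le e^{-In}$, (4.6), Markov's inequality and independence of the coordinates give $\mathbb EJ_n\le C(n+1)^Ce^{-d_*In}$. Let $n^*$ be the last $n<K'$ with $J_n=1$, or $0$ if there is none. Conditionally on the $X$-data, (4.6) bounds the probability of (b) by $CK'^Ce^{-d_*I(K'-n^*)}$. Moreover,
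$$\mathbb Ee^{d_*In^*}\le1+\sum_{n<K'}e^{d_*In}\,\mathbb EJ_n\le CK'^C .$$
So (a) and (b) have probability at most $C(\log N)^CN^{-1-\eta}$. Markov's inequality with exponent $6/\xi$ bounds the probability of (c) by $N^{-2}$ for small $\eta$. Hence a pair is exceptional with probability $o(1/N)$.

Consider a non-exceptional pair on $\Omega^{**}$. Adding $N^{-\xi}$ to $u_n$ for $n\ge K$ raises $\Phi_k(u)$, for $k\le K'$, by at most
$$N^{-\xi}\prod_{K\le n<K'}(2+|A_n|)\le N^{-\xi/2}.$$
Thus $J_n=0$ implies $\chi(X_n)=0$. By (4.2) and (4.5), the $Y$-centres are bounded by $\bar u_n+3J_n$. Since (a) and (b) fail, we conclude that
$$\chi(X_{K'})=0,\qquad\|Y_{K'}-v\|\ge\zeta/2 .\tag{4.7}$$

**Step 3: one surviving outlier.** Call a pair *special* if:

- in each of its first $d_*$ $X$-coordinates, $z_0\in[h,2h]$, the multipliers are $(0,K'-1)$-parked, and $\Pi_{K'}\ge4/h$;
- in its first $Y$-coordinate, $\Phi_{K'}(\bar u)<\zeta/2$.

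A special pair satisfies (a), so it is exceptional. Given the parked condition, the requirement on $\Pi_{K'}$ has probability at least $c$. The $Y$-condition is independent of the $X$-conditions. Its probability tends to $1$, because $\mathbb E|A|<1$ gives $\mathbb E\Phi_{K'}(\bar u)\to0$. By Lemma 3.4, a pair is special with probability at least
$$ce^{-d_*(I+\eta)K'}\ge N^{-1-O(\eta)}.$$

On $\Omega^{**}$, the sum in (2.4) for these $X$-coordinates has modulus at most $2L\sum_{n<K'}\bar u_n\le h/2$. Hence $|z_n|\le5hL/2<1$ for $n<K'$, while $z_{K'}\ge2$. All $Y$-centres of the pair before step $K'$ therefore equal $b_n(0)$, and
$$\chi(X_{K'})=1,\qquad\|Y_{K'}-v\|\ge\zeta/2 .\tag{4.8}$$

**Step 4: the outlier wins.** Let $S$ be the event that one pair is special and no other pair is exceptional. By independence of the data,
$$\mathbb P(S)=N\,\mathbb P(\text{special})\,(1-o(1/N))^{N-1}\ge2N^{-\xi}$$
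for small $\eta$.

On $S\cap\Omega^{**}$, (4.2), (4.3), (4.7) and (4.8) show that $b_{K'}(X^i_{K'})=b^0:=b_{K'}(0)$ for every $i$. Since $|b^0|\le N^{-\xi}$, the special particle has value $\mathcal E(X_{K'},b^0)=-1-\|b^0\|^2$. Every other particle has value at least $-\|b^0\|^2$. The first coordinate of $m_{K'}$ is thus at least $2-Ne^{-\alpha}(2+M)\ge1$, which is impossible on $\Omega^{**}$. So $S\cap\Omega^*$ is contained in the event in (4.4), and (4.4) follows.

**Step 5: conclusion.** By Jensen's inequality, $m_n-X_n^{\rm av}$ and $X_{n+1}^{\rm av}-X_n^{\rm av}$ have squared $L^2$ norm at most $CW_n\le CU_{n+1}$. Therefore (4.4) gives
$$N^{-3\xi/2}\le\mathcal V(K)^{1/2}+C\sum_{n=K}^{K'}U_{n+1}^{1/2}.$$
Since $\mathcal V(K)^{1/2}\le CKN^{-5\xi}$, some $n\in(K,K'+1]$ has $U_n\ge cN^{-3\xi}(\log N)^{-2}$. For $(1+\xi)k_N\le k\le N$ we have $k\ge n$, and (2.6) yields
$$\mathcal V(k)\ge\tfrac14e^{-\kappa(k-K)}U_n\ge N^{-4\xi}e^{-\kappa(k-k_N)}.\qquad∎$$

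## Appendix

*Proof of Lemma 3.4.* We combine Cramér's change of measure with a small deviation bound of the type studied in [16].

Let $S_n$ be a centred random walk with step variance $v\in(0,\infty)$. Take a large block length $\ell$ and put $w=4\sqrt{v\ell}$. By Kolmogorov's inequality and the central limit theorem, each of the two events $\{\max_{n\le\ell}|S_n|\le w,\ \pm S_\ell\ge0\}$ has probability at least $1/4$. In each block, choose the sign opposite to the current position. This gives
$$\mathbb P\Big(\max_{n\le k}|S_n|\le2w\Big)\ge4^{-1-k/\ell}\ge\tfrac14e^{-\eta k/2}.$$

Apply this to $S_n=\log|\Pi_n|-n\Lambda'(s)$, with the law of $A$ reweighted by $|A|^se^{-\Lambda(s)}$. Undoing the reweighting gives, under the original law,
$$\mathbb P\Big(\max_{n\le k}\big|\log|\Pi_n|-n\Lambda'(s)\big|\le2w\Big)\ge c\,e^{-k(s\Lambda'(s)-\Lambda(s))-\eta k/2}.$$
For parked sequences, use $s=0$ for the first $j$ steps and $s=s_*$ for the remaining ones. For fast sequences, take $s<0$ so close to $0$ that $s\Lambda'(s)-\Lambda(s)\le\eta/2$, and put $\tau=-\gamma-\Lambda'(s)>0$. ∎

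*Proof of Proposition 3.5.* The event $\Omega_{K+1}$ increases with $\delta$, so we may assume that $\delta$ is small. Take $L,\tau$ from Lemma 3.4 with parameter $\eta/(5(d_1+d_2))$. Choose $h\le1/2$ with $B(0,2h)\times B(0,2h)\subset\operatorname{supp}f_0$. Constants may depend on $\eta$ and, unless stated otherwise, on $\delta$.

**Step 1: reservoirs.** For $0\le j\le k$ define two sets of indices, which we call reservoirs.

- $i\in\mathcal X_{j,k}$ if $X_0^i\in[h,2h]^{d_1}$, $|Y_0^i|\le1$, all $X$-multiplier sequences are $(j,k)$-parked, and all $Y$-multiplier sequences are $k$-fast.
- $i\in\mathcal Y_{j,k}$ if $|X_0^i|\le\delta$, $Y_0^i\in[h,2h]^{d_2}$, all $X$-multiplier sequences are $k$-fast, and all $Y$-multiplier sequences are $(j,k)$-parked.

Membership is $\mathcal F_k$-measurable and depends only on the data of pair $i$. By Lemma 3.4,
$$\mathbb P(i\in\mathcal X_{j,k})\ge ce^{-d_1I(k-j)-\eta k/5},\qquad\mathbb P(i\in\mathcal Y_{j,k})\ge ce^{-d_2I(k-j)-\eta k/5}.\tag{A.1}$$

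We now locate these pairs on $\Omega_{k+1}$, with constants independent of $\delta$. Consider a parked coordinate with $z_0\in[h,2h]$ and $|u_n|\le Cr_n$ for $n\le k$. The sum in (2.4) is at most $C\delta\sum_n(n+1)^{-2}\le h/2$ in modulus. For small $\delta$ this gives
$$|z_n|\le3hL\,\theta^{n\wedge j}\quad(n\le k),\qquad|z_k-u_k|\ge\frac{h}{4L}\theta^j .\tag{A.2}$$

If $i\in\mathcal X_{j,k}$, then (A.2) applies to its $X$-coordinates. By (3.1), its $Y$-centres are bounded by $C\theta^{n\wedge j}$. Hence (2.4) gives
$$|Y_k^i|\le L\theta^ke^{-\tau k}\Big(1+C\sum_{n<k}e^{\tau n}\theta^{(n\wedge j)-n}\Big)\le C\theta^j .$$

If $i\in\mathcal Y_{j,k}$, then for $n\le k$,
$$|X_n^i|\le L\theta^ne^{-\tau n}\Big(\delta+C\delta\sum_{n'<n}\frac{e^{\tau n'}}{(n'+1)^2}\Big)\le Cr_n .$$
By (3.1), (A.2) then applies to its $Y$-coordinates. In both cases, for some constant $C_0$,
$$|X_k^i|,\ |Y_k^i|,\ |b_k(X_k^i)|\le C_0\theta^j .\tag{A.3}$$

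Given $\mathcal F_k$, the parked coordinates at step $k+1$ are independent Gaussians. Their means are $O(\theta^j)$ and their standard deviations are comparable to $\theta^j$. So for each fixed $R'$, and each ball $\mathsf B\subset B(0,R'\theta^j)$ of radius $w$, on $\Omega_{k+1}$ we have
$$\begin{aligned}\mathbb P(X^i_{k+1}\in\mathsf B\mid\mathcal F_k)&\ge c(w/\theta^j)^{d_1}&&(i\in\mathcal X_{j,k}),\\ \mathbb P(Y^i_{k+1}\in\mathsf B\mid\mathcal F_k)&\ge c(w/\theta^j)^{d_2}&&(i\in\mathcal Y_{j,k}).\end{aligned}\tag{A.4}$$

**Step 2: targets.** Put $D_0=\mathbb R^{d_1}$ and $D_j=B(0,\theta^j)$ for $j\ge1$, so that $\bar y(D_j)\subset B(0,C\theta^j)$. Let
$$g_j=\tfrac12c_*\theta^{(j+1)\omega^2},\qquad g_j'=\tfrac12c_*r_j^{\omega^2}.$$
Choose $T_j,T_j'\subset D_j$, each with at most $Ce^{Cj}$ points, such that $\bar y(T_j)$ is a $g_j$-net and $\bar y(T_j')$ is a $g_j'$-net of $\bar y(D_j)$.

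We call the case $p=q$, $d_1<d_2$ the *relay case*. There the reservoirs $\mathcal Y_{j,k}$ may be empty, and replies will instead be renewed by the partners of outlying $X$-particles. In all other cases $\Gamma\ge d_2I$, and we put $w_{j,a}=g_j$ for $a\in T_j$.

In the relay case let $R=2+\max_{a\in T_0}|a|$ and $Q=1+2/c_R$. Consider the $d_2+1$ values $w=g_j(8Q)^{-n}$ with $1\le n\le d_2+1$. Their intervals $(w/4,2Qw]$ are disjoint. So for each $a\in T_j$ one of these values, $w=w_{j,a}$, satisfies
$$\text{no coordinate of }\bar y(a)\text{ has modulus in }(w/4,\,2Qw].\tag{A.5}$$
Since $w_{j,a}\ge c\theta^j$, we can fix an integer $n_0\ge0$ with $C_0\theta^{j+n_0}\le w_{j,a}/4$ for all $j,a$. Define
$$\mathcal R_{j,a,k}=\Big\{i:\ |X_k^i-a|\le\frac{w_{j,a}}{1+\bar c_1},\ \ |Y_k^i|\le\frac{w_{j,a}}4\Big\}.$$

**Step 3: the inductive statement.** Put $M=e^{K^2}$ and $\mu_n=e^{-(\Gamma+\eta/n)K}$ for $n=2,3,4$. For large $K$, each of the numbers $1/M,\mu_2,\mu_3,\mu_4$ is exponentially smaller than the next. Let
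$$\Xi_k^i=(\bar c_2+|X_0^i|+|Y_0^i|)\prod_{n<k}(2+A_n^{i,*}),$$
where $A_n^{i,*}$ is the largest modulus of a multiplier of pair $i$ at step $n$. Consider the following conditions at step $k\le K$.

- (S1) $N^{-1}\sum_i\Xi_k^i\le M$.
- (S2) Every reservoir $\mathcal X_{j,k}$ or $\mathcal Y_{j,k}$ of expected size at least $N\mu_4$ has at least half its expected size.
- (S3) $\rho_k^X(B(0,g_k'))\ge\mu_2$, and $\rho_k^Y(B(\bar y(a),g_k'))\ge\mu_2$ for $a\in T_k'$.
- (S4) $\rho_k^Y(B(\bar y(a),w_{j,a}))\ge\mu_2$ for $j<k$ and $a\in T_j$.
- (S5) In the relay case, $|\mathcal R_{j,a,k}|\ge N\mu_3$ for $j+n_0<k$ and $a\in T_j$.

Let $E_k\in\mathcal F_k$ be the event that they hold at steps $0,\dots,k$. We show by induction that $E_k\subset\Omega_{k+1}$.

On $\Omega_k$, all earlier centres are bounded by $\bar c_2$. Then (2.3) gives $\bar c_2+|z_{n+1}|\le(2+|A_n|)(\bar c_2+|z_n|)$, so (S1) bounds both first moments by $M$.

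If $x\in D_k$, (S3) gives the mass that Proposition 3.3 requires near $\bar y(x)$, with $r=r_k$. Otherwise let $j<k$ be the largest index with $x\in D_j$. Then $\langle x\rangle_{r_k}\ge\theta^{j+1}$, and (S4) gives the required mass. Finally,
$$r_k^{-q\omega}\log(M/r_k)\le CK^Ce^{q\omega\gamma K}.$$
By (3.3), Proposition 3.3 applies, and step $k$ is accurate.

**Step 4: propagation.** Condition on $\mathcal F_k$ and work on $E_k$, with $k<K$. Each particle count in (S3)–(S5) at step $k+1$ is a sum of independent indicators. We show that its mean is at least twice the required value. In the first three cases below, the same estimates show that the reservoir used has expected size at least $N\mu_4$, so (S2) applies to it.

*Condition (S3).* Use $\mathcal X_{k,k}$ and $\mathcal Y_{k,k}$. By (A.1) and (A.4), the mean is at least
$$cNe^{-\eta K/5}(g'_{k+1}/\theta^k)^d\ge cNK^{-C}e^{-\eta K/5-d\gamma(\omega^2-1)K}\ge N\mu_4 .$$

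*Condition (S4), directly.* Using $\mathcal Y_{j,k}$, the mean is at least
$$cN\exp\big(-\eta K/5-d_2I(k-j)-d_2\gamma(\omega^2-1)j\big).$$
Outside the relay case this is at least $N\mu_4$. The same holds in the relay case when $k\le j+n_0$.

*Condition (S5).* Let $j+n_0\le k$ and $i\in\mathcal X_{j+n_0,k}$. By (A.4) with $R'=R\theta^{-n_0}$, the condition on $X_{k+1}^i$ holds with probability at least $c$. By (A.3), the condition on $Y^i_{k+1}$ holds if its multipliers lie in $[0,1]$, which is an independent event of probability at least $c$. The mean is therefore at least $cNe^{-\eta K/5-d_1IK}\ge N\mu_4$.

*Condition (S4) in the relay case, for $k>j+n_0$.* Write $w=w_{j,a}$ and take $i\in\mathcal R_{j,a,k}$. Then $|X_k^i|\le R$ and $|\bar y(X_k^i)-\bar y(a)|\le w$. By (S4) at step $k$, the ball $B(\bar y(X_k^i),2w)$ has mass at least $\mu_2$. Proposition 3.2 applies with $t=2w/c_R\in[c\theta^K,1]$ and gives
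$$|b_k(X_k^i)-\bar y(a)|\le Qw .$$
Let $y,u,z$ be corresponding coordinates of $Y_k^i$, $b_k(X_k^i)$ and $\bar y(a)$. The new coordinate is $u+A(y-u)$. By (A.5) there are two possibilities.

- If $|z|\le w/4$, then $|y-z|\le w/2$ and $|y-u|\le2Qw$. The new coordinate is within $w$ of $z$ whenever $|A-1|\le1/(4Q)$.
- If $|z|>2Qw$, then $Qw/2\le|y-u|\le Cw$, so $A^\circ=(z-u)/(y-u)$ lies in $[-2,2]$. The new coordinate is within $w$ of $z$ whenever $|A-A^\circ|\le1/C$.

Thus $Y_{k+1}^i\in B(\bar y(a),w)$ with probability at least $c$. By (S5), the mean is at least $cN\mu_3\ge2N\mu_2$.

**Step 5: concluding the proof.** A sum of independent indicators with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. On $E_k$, each condition in (S3)–(S5) at step $k+1$ therefore fails with conditional probability at most $e^{-N\mu_2/8}$. The same bound holds unconditionally for each condition in (S2). It also holds for (S3) at step $0$, which involves finitely many fixed balls of positive initial mass by Assumption 2. Conditions (S4) and (S5) are void at step $0$.

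There are at most $e^{CK}$ such conditions. By (3.3), $K\le C\log N$ and $N\mu_2\ge N^c$. Their total contribution to $\mathbb P(E_K^c)$ is thus at most $N^{-2}e^{-3K^2}$ for large $K$.

It remains to treat (S1). The variables $\Xi_k^i$ increase with $k$, and the $\Xi_K^i$ are i.i.d. with fourth moment at most $C^K$. The fourth moment inequality for centred i.i.d. sums shows that (S1) fails at some step with probability at most $C^KN^{-2}e^{-4K^2}$. Altogether, for large $K$,
$$\mathbb P(\Omega_{K+1}^c)\le\mathbb P(E_K^c)\le N^{-2}e^{-2K^2}.\qquad∎$$
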